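# What lies beyond a single Gaussian process in Thompson sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles of Gaussian processes (GPs) are used in Bayesian optimization because they are more expressive than a single GP. This paper asks whether the extra expressiveness carries over to the queries made by Thompson sampling (TS). Three answers are given for a finite horizon and Gaussian noise. First, on the unit cube and after three generic initial points, *every* policy can be imitated arbitrarily well by TS with one zero-mean stationary GP, provided that the kernel and the noise parameter are designed for that policy. Second, if the noise parameter is fixed and stationarity is dropped, the policies that can be imitated are exactly those that see the data only through freshly perturbed copies. At the true noise level this excludes TS with certain two-kernel ensembles. Yet a suitable single GP comes arbitrarily close to twice the optimal Bayesian regret or better, and the factor two is sharp over general priors. Third, on $N$ points and at small noise, there is an ensemble with $O(1)$ Bayesian regret over $N/8$ rounds, while every single zero-mean GP incurs $\Omega(N)$. The kernels are existence constructions, and no computational efficiency is claimed.

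**Index Terms:** Bayesian optimization, Gaussian processes, ensembles, Thompson sampling, universality, Bayesian regret.

## 1 Introduction

Bayesian optimization (BO) searches for the maximizer of an expensive function with the help of a surrogate model, most often a GP. Lu, Polyzos, Li and Giannakis [1] replace the single GP by an ensemble (EGP) with data-dependent weights, and select queries by TS. In their experiments, the resulting EGP-TS generally outperforms TS with several standard kernels.

Such experiments do not reveal whether a single GP loses because it is Gaussian or because its kernel was poorly chosen. The first explanation is plausible. For given query points, a GP posterior mean is linear in the observations and the posterior covariance ignores them. A stationary kernel also treats all locations alike. The present paper therefore asks: *which policies can TS with a single GP carry out, and does an ensemble ever beat all of them?*

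### 1.1 Related works

**Beyond a single GP.** TS with mixture priors is studied in [1], [2]. Sandberg and Haghir Chehreghani dispute the regret proofs of both papers and give a corrected bound for EGP-TS [3], [4]. These upper bounds do not compare the ensemble with the best single GP. Other non-Gaussian surrogates are compared with standard GPs empirically in [5]. In regression with a non-adaptive design, all GP priors are known to be suboptimal for certain compositional classes [6].

**Regret of TS.** Recent guarantees concern TS with the true prior. They include $\tilde O(\sqrt T)$ regret for smooth GPs [7] and, under structural assumptions, a factor-two comparison of the number of suboptimal pulls with that of any policy [8]. A wrong prior or noise model can cause linear regret for exponentially long [9]. Here the prior of the algorithm is instead a design variable.

**Emulation.** The closest result in spirit is due to Leike and Hutter [10]: over a finite lifetime, every policy is Bayes-optimal for some mixture over all computable environments. Their prior punishes deviations from the policy and is far from a GP. Abbe and Sandon [11] emulate learning algorithms by gradient descent on designed networks.

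**TS as a noisy mechanism.** Ou, Avella Medina and Cummings [12] observe that TS with independent Gaussian arms is a Gaussian privacy mechanism. This idea and pathwise conditioning [13] underlie the easy half of Theorem 2. The converse half appears to be new.

### 1.2 Contributions

All results concern a fixed finite horizon, and the first three concern the unit cube.

- **c1)** After at least three generic initial points, TS with one stationary GP and a tuned noise parameter imitates any policy (Theorem 1).
- **c2)** For a fixed noise parameter and unrestricted kernels, the policies that a single GP can imitate are characterized exactly (Theorem 2). At the true noise level, EGP-TS can fall outside this class (Proposition 1).
- **c3)** In these two settings, the regret lost by restricting to a single GP is, respectively, nothing and at most a factor of two, up to an arbitrarily small error. The factor two is sharp over general priors (Theorem 3).
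- **c4)** On a finite domain with small noise, an ensemble can beat every single zero-mean GP by a factor proportional to the size of the domain (Theorem 4).

**Relation with [1].** The ensemble, its sampling rule and the random feature (RF) model are taken from [1]. None of its regret theorems is used.

**Notation.** Vectors and matrices are bold, $\mathbf 1$ is the all-one vector, and $\jmath=\sqrt{-1}$. The circle is $\mathbb S=\mathbb R/2\pi\mathbb Z$, with $|c|$ the distance from $c$ to $0$. Given a finite set $\mathcal G\subset\mathbb R$, the symbol $[\mathbf a]$ rounds each entry of $\mathbf a$ to its nearest point in $\mathcal G$.

## 2 Preliminaries

A continuous function $f$ on $\mathcal X$ is evaluated $T$ times, giving $y_t=f(\mathbf x_t)+n_t$ with i.i.d. noise $n_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Except in Theorem 4, $\mathcal X=[0,1]^d$. The first $t_0\ge0$ points form a fixed initial design. A *policy* $\mathcal A$ selects the others as $\mathbf x_{t+1}=F_t(U,\mathbf y_t)$, where $\mathbf y_t=[y_1,\dots,y_t]^\top$, $U$ is a uniform random seed, and $F_t$ is measurable.

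Let $\mathbb P_f^{\mathcal A}$ be the law of the trajectory $(\mathbf x_t,y_t)_{t\le T}$. The regret, and the Bayesian regret under a prior $\Pi$, are
$$
\mathcal R(\mathcal A,f)=\sum_{t=1}^T\mathbb E\big[\max f-f(\mathbf x_t)\big],\qquad \mathcal{BR}(\mathcal A)=\mathbb E_{f\sim\Pi}\,\mathcal R(\mathcal A,f).
$$

### 2.1 TS with one GP and with an ensemble

The policy $\mathrm{TS}(\kappa,\tau)$ uses a prior $\mathcal{GP}(0,\kappa)$ with continuous paths and a Gaussian likelihood with variance $\tau^2>0$. In each round it draws an exact posterior sample and queries its lexicographically smallest maximizer. The sample can be written as [13]
$$
\tilde f_t(\mathbf x)=g(\mathbf x)+\mathbf k_t^\top(\mathbf x)(\mathbf K_t+\tau^2\mathbf I)^{-1}(\mathbf y_t+\tau\mathbf e-\mathbf g_t).\tag{1}
$$
Here $g\sim\mathcal{GP}(0,\kappa)$ and $\mathbf e\sim\mathcal N(\mathbf 0,\mathbf I)$ are drawn afresh. The vectors $\mathbf g_t$ and $\mathbf k_t(\mathbf x)$ collect $g$ and $\kappa(\cdot,\mathbf x)$ at the past queries, and $\mathbf K_t$ is their Gram matrix.

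An *RF kernel* is the covariance of the RF model in [1] once its frequencies are fixed:
$$
\kappa(\mathbf x,\mathbf x')=\frac{\sigma_\theta^2}{D}\sum_{l=1}^D\cos\big(\mathbf v_l^\top(\mathbf x-\mathbf x')\big).
$$
Frequencies may repeat, so every finite sum of cosines with positive rational weights qualifies.

EGP-TS uses the prior $\sum_{m=1}^M w_0^m\,\mathcal{GP}(0,\kappa^m)$. In each round it draws $m$ from the posterior weights and then acts as $\mathrm{TS}(\kappa^m,\sigma)$.

### 2.2 Imitation

Write $\mathcal A_n\to\mathcal A$ if $\mathbb P_f^{\mathcal A_n}$ converges weakly to $\mathbb P_f^{\mathcal A}$ for every continuous $f$. Policies with the same trajectory laws are identified.

**Lemma 1.** *One has $\mathcal A_n\to\mathcal A$ as soon as the laws converge for $f=0$. In that case $\mathcal R(\mathcal A_n,f)\to\mathcal R(\mathcal A,f)$ uniformly on compact subsets of $C(\mathcal X)$, and $\mathcal{BR}(\mathcal A_n)\to\mathcal{BR}(\mathcal A)$ whenever $\mathbb E\|f\|_\infty<\infty$.*

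In particular, this convergence is metrizable, so successive approximations can be composed.

## 3 Policies generated by a single GP

### 3.1 Stationary kernels with a tuned noise parameter

**Assumption 1.** *There are $t_0\ge3$ initial points, and their first coordinates are linearly independent over $\mathbb Q$.*

This holds almost surely for a uniformly random initial design.

**Theorem 1.** *Under Assumption 1, for every horizon $T>t_0$ and every policy $\mathcal A$, there are RF kernels $\kappa_n$ and numbers $\tau_n>0$ such that $\mathrm{TS}(\kappa_n,\tau_n)\to\mathcal A$.*

The pair $(\kappa_n,\tau_n)$ may depend on $\mathcal A$, $T$, $\sigma$ and the initial locations. It depends neither on $f$ nor on any observed value, and it is never refitted.

**Proof sketch.** The full proof is in Sec. 6.2. Every policy is approximated by a rule that maximizes a sum of pair potentials $\sum_i W(\alpha_i,\mathbf x-\mathbf x_i)$, where the $\alpha_i$ are linear in the data. A posterior mean has this form with two restrictions: $W$ must be linear in $\alpha_i$, and positive definite in $\mathbf x-\mathbf x_i$.

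Both restrictions are removed by hiding phases in the fine digits of the query. A large bank of weakly coupled phases makes the overlap between the new query and the $i$th one nearly proportional to $\alpha_i$. Powers of this overlap supply the nonlinearity. One further phase never returns to an earlier value, and a positive definite function of it can be close to $-1$ at all the resulting offsets. This supplies negative coefficients.

**Remark 1 (Two initial points do not suffice).** Let $t_0=2$, with the midpoint of $\mathbf x_1,\mathbf x_2$ in the interior of $\mathcal X$. Take a small ball $B\subset\mathcal X$ whose reflection $B'$ through the midpoint lies in $\mathcal X$ and precedes $B$ lexicographically. For $f=0$ and a stationary kernel, the law of $\tilde f_2$ on $B\cup B'$ is invariant under the reflection. Since $\mathbf x_3\in B$ requires $\max_B\tilde f_2>\max_{B'}\tilde f_2$, this event has probability at most $1/2$. Always querying the center of $B$ therefore cannot be imitated.

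### 3.2 General kernels with a fixed noise parameter

Call a policy *$\tau$-blurred* if it has the form
$$
\mathbf x_{t+1}=F_t\big(U,\mathbf z^{(1)},\dots,\mathbf z^{(t)}\big),\qquad \mathbf z^{(s)}=\mathbf y_s+\tau\mathbf e^{(s)},
$$
with independent $\mathbf e^{(s)}\sim\mathcal N(\mathbf 0,\mathbf I_s)$. Such a policy has unlimited memory, but in each round it receives only a newly perturbed copy of the data.

**Theorem 2.** *Let $t_0=0$, and fix $T$ and $\tau>0$. A policy is a limit of policies $\mathrm{TS}(\kappa_n,\tau)$ if and only if it is $\tau$-blurred. The kernels can then be taken to be $C^\infty$ and of finite rank.*

**Proposition 1.** *Let $t_0=0$, $T\ge2$, $\kappa^1(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|^2}$ and $\kappa^2=\kappa^1+L$, with equal prior weights. For all large $L$, EGP-TS is not a limit of policies $\mathrm{TS}(\kappa_n,\sigma)$.*

The ensemble can switch models more abruptly than blurring allows.

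**Remark 2 (Posterior scaling).** By (1), $\mathrm{TS}(\kappa,\tau)$ equals TS with kernel $(\sigma/\tau)^2\kappa$ and the true noise level, after multiplying the posterior fluctuation by $\tau/\sigma$. Tuning $\tau$ thus amounts to tuning an exploration scale of the kind used in [14].

## 4 Bayesian regret analysis

**Theorem 3.** *Fix $T$, a policy $\mathcal A$, a prior with $\mathbb E\|f\|_\infty<\infty$, a compact set $\mathcal F\subset C(\mathcal X)$, and $\delta>0$.*

*(i) Under Assumption 1, some RF kernel $\kappa$ and some $\tau>0$ satisfy*
$$
\mathcal{BR}(\mathrm{TS}(\kappa,\tau))\le\mathcal{BR}(\mathcal A)+\delta,\qquad 
\mathcal R(\mathrm{TS}(\kappa,\tau),f)\le\mathcal R(\mathcal A,f)+\delta\quad\forall f\in\mathcal F.
$$

*(ii) If $t_0=0$, some $C^\infty$ kernel $\kappa$ of finite rank satisfies*
$$
\mathcal{BR}(\mathrm{TS}(\kappa,\sigma))\le2\mathcal{BR}(\mathcal A)+\delta,\qquad 
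\mathcal R(\mathrm{TS}(\kappa,\sigma),f)\le2\mathcal R(\mathcal A,f)+\delta\quad\forall f\in\mathcal F.
$$

*(iii) For $t_0=0$, $T=2$ and every $c<2$, there is a prior on two functions such that $\inf_\kappa\mathcal{BR}(\mathrm{TS}(\kappa,\sigma))>c\inf_{\mathcal A}\mathcal{BR}(\mathcal A)$.*

Parts (i) and (ii) cover every finite EGP prior, with $\mathcal A$ being EGP-TS or a Bayes-optimal policy. They also cover minimax policies for compact classes such as Hölder balls. In (ii), the posterior is exact and the likelihood is correct.

Both constructions use nearby points of the cube as memory. On a finite domain the conclusion can fail.

**Theorem 4.** *Let $\mathcal X=\{1,\dots,N\}$, $t_0=0$ and $T=\lfloor N/8\rfloor$, with $N$ large. There are $M=N^4$ rank-one kernels and a noise level $\sigma>0$ such that, when $f$ is drawn from their equally weighted EGP prior,*
$$
\mathcal{BR}(\text{EGP-TS})\le52,\qquad \mathcal{BR}(\mathrm{TS}(\kappa,\tau))\ge T/5\quad\text{for all }\kappa\text{ and all }\tau>0.
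$$

## 5 Conclusions

On the cube and over a finite horizon, neither Gaussianity nor stationarity limits TS once the noise parameter can be tuned and three generic points have been evaluated. With the true noise level, an ensemble can behave in ways that no single GP can, but it gains at most a factor of two in regret over the best one. Its advantage on the cube thus lies mainly in ease of specification and computation. On finite domains the advantage can also be statistical.

The kernels built here depend on the horizon and are highly oscillatory. The results say nothing about a prescribed RBF or Matérn kernel. It remains open what stationary kernels can do at the true noise level, and whether one kernel can serve all horizons.

## 6 Proofs

### 6.1 Proof of Lemma 1

For every policy,
$$
\frac{d\mathbb P_f^{\mathcal A}}{d\mathbb P_0^{\mathcal A}}=\exp\Big(\frac1{2\sigma^2}\sum_t\big(2y_tf(\mathbf x_t)-f(\mathbf x_t)^2\big)\Big).\tag{2}
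$$
This is a continuous function of the trajectory. It is at most $\exp(\|f\|_\infty\|\mathbf y_T\|_1/\sigma^2)$, which has the same integrable law under every $\mathbb P_0^{\mathcal A}$. Weak convergence therefore passes from $0$ to $f$, and the regrets converge for each $f$.

The Kullback–Leibler divergence between $\mathbb P_f^{\mathcal A}$ and $\mathbb P_{f'}^{\mathcal A}$ is at most $T\|f-f'\|_\infty^2/(2\sigma^2)$. By Pinsker's inequality, the maps $f\mapsto\mathcal R(\mathcal A,f)$ are equicontinuous, which gives uniformity on compact sets. The Bayesian claim follows by dominated convergence, since $\mathcal R(\mathcal A,f)\le2T\|f\|_\infty$. ∎

In Secs. 6.2–6.4 we set $f=0$. The observations are then i.i.d. and unaffected by the queries, so we may condition on all of $\mathbf y_T$.

### 6.2 Proof of Theorem 1

Define $\boldsymbol\alpha^{(t)}=(\mathbf I+\mathbf 1\mathbf 1^\top)^{-1}\mathbf y_t$, that is,
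$$
\alpha_i^{(t)}=y_i-\frac{y_1+\dots+y_t}{t+1}.
$$

We first simplify the target policy. Approximate each $F_t$ in $L^1$ by a continuous map into $\mathcal X$. Replace $U$ by the fractional part of $qy_1$, a standard purification device (cf. [15]). As $q\to\infty$, this fractional part and $\mathbf y_T$ converge jointly in law to $(U,\mathbf y_T)$. Approximate the resulting deterministic rules by continuous functions of $\boldsymbol\alpha^{(t)}$, and round their arguments. It thus suffices to imitate a policy
$$
\mathbf x_{t+1}=\mathbf p\big([\boldsymbol\alpha^{(t)}]\big),\qquad t_0\le t<T,\tag{3}
$$
for a finite grid $\mathcal G$.

For $t_0<s\le T$, call the elements of $\mathcal G^{s-1}$ the *nodes of layer $s$*. For $i\le t_0$, let layer $i$ consist of one node located at $\mathbf x_i$. After an arbitrarily small perturbation of the non-initial locations, all locations $\mathbf p(b)\in\mathcal X$ are linearly independent over $\mathbb Q$.

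The proof uses three lemmas, established in Secs. 6.2.1–6.2.3.

**Lemma 2.** *There is a continuous function $W(a,\boldsymbol\xi)$ on $\mathbb R\times\mathbb R^d$, even in $\boldsymbol\xi$, with the following property. Let $t_0\le t<T$, let $b^i$ be any node of layer $i$ for $i\le t$, and let $\boldsymbol\alpha\in\mathbb R^t$ have a unique rounding. Then $\sum_{i\le t}W(\alpha_i,\mathbf x-\mathbf p(b^i))$ is uniquely maximized at $\mathbf x=\mathbf p([\boldsymbol\alpha])$.*

Next, define reference phases by $c_1^\circ=\pi/2$, $c_2^\circ=\dots=c_{t_0}^\circ=0$, and
$$
S_t^\circ=\sum_{i\le t}\alpha_i^{(t)}e^{\jmath c_i^\circ},\qquad c_{t+1}^\circ=\arg S_t^\circ\qquad(t\ge t_0).
$$

**Lemma 3.** *Almost surely, $S_t^\circ\ne0$ and $c_{t+1}^\circ\notin\{c_1^\circ,\dots,c_t^\circ\}$ for $t_0\le t<T$.*

For $\mathbf u\in\mathbb S^K$, put $\rho(\mathbf u)=K^{-1}\sum_k\cos u_k$. Given maps $c:\mathcal X\to\mathbb S$ and $\mathbf u:\mathcal X\to\mathbb S^K$ and a history of length $t$, write $c_i=c(\mathbf x_i)$, $\mathbf u_i=\mathbf u(\mathbf x_i)$, $\alpha_i=\alpha_i^{(t)}$, and
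$$
S=\sum_{i\le t}\alpha_ie^{\jmath c_i},\qquad \Phi(\mathbf x)=\sum_{i\le t}W(\alpha_i,\mathbf x-\mathbf x_i).
$$
Call the history *$(n,\varepsilon)$-regular* if, for all $i\ne i'$,
$$
\tfrac1n\le|\alpha_i|\le n,\qquad |S|\ge\tfrac1n,\qquad|\arg S-c_i|\ge\tfrac2n,\qquad|\rho(\mathbf u_i-\mathbf u_{i'})|\le2n\varepsilon.\tag{4}
$$

**Lemma 4.** *For every $n$ there are an RF kernel $\kappa$, numbers $\tau,\varepsilon>0$, an integer $K$, and maps $c,\mathbf u$ such that:*

*(a) the initial points satisfy $|c_i-c_i^\circ|\le1/n$ and the last condition in (4);*

*(b) after any $(n,\varepsilon)$-regular history of length $t_0\le t<T$, the next query $\mathbf x$ of $\mathrm{TS}(\kappa,\tau)$ satisfies, with probability at least $1-1/n$,*
$$
\Phi(\mathbf x)\ge\max\Phi-\tfrac1n,\qquad|c(\mathbf x)-\arg S|\le\tfrac1n,\qquad\max_{i\le t}|\rho(\mathbf u(\mathbf x)-\mathbf u_i)|\le2n\varepsilon.\tag{5}
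$$

To prove the theorem, fix $\mathbf y_T$ such that Lemma 3 holds, all $\alpha_i^{(t)}$ are nonzero, and all roundings are unique. Almost every $\mathbf y_T$ qualifies. Let $b^i$ be the nodes visited by (3), and run the policy of Lemma 4 with $n\to\infty$.

We claim that, for each $t$, $\mathbf x_i\to\mathbf p(b^i)$ and $c_i\to c_i^\circ$ in probability for $i\le t$, and that the last condition in (4) holds with probability tending to one. For $t=t_0$ this is (a).

Assume the claim for $t$. Then $S\to S_t^\circ$, so by Lemma 3 the history is regular with probability tending to one. Also, $\Phi$ converges uniformly, in probability, to the function in Lemma 2. That function has the unique maximizer $\mathbf p(b^{t+1})$, so (5) gives the claim for $t+1$.

Integrating over $\mathbf y_T$ and applying Lemma 1 finishes the proof. ∎

#### 6.2.1 Proof of Lemma 2

Let $\eta=1/(4T)$. Join every node $b$ of a layer $s>t_0$ to every node $b'$ of each layer $i<s$, with weight
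$$
w_{bb'}(a)=w_{b'b}(a)=1+\eta^s\big(1+e^{-|a-b_i|}\big),
$$
where $b_i$ is the $i$th entry of $b$. Let $\beta:\mathbb R^d\to[0,1]$ be continuous and even, and equal to $1$ only at $\mathbf 0$. Take its support so small that its translates to distinct points of the form $\mathbf p(b'')+\mathbf p(b)-\mathbf p(b')$ are disjoint. Summing over ordered pairs of joined nodes, set
$$
W(a,\boldsymbol\xi)=\sum_{(b,b')}w_{bb'}(a)\,\beta\big(\boldsymbol\xi-\mathbf p(b)+\mathbf p(b')\big).
$$

The function in the lemma is a sum of disjoint bumps centered at the points $\mathbf p(b^i)+\mathbf p(b)-\mathbf p(b')$. By rational independence, each $i$ contributes at most once to any center.

If $b'\ne b^i$, the rational expansion of the center has coefficient $-1$ on $\mathbf p(b')$ and a positive coefficient on $\mathbf p(b^i)$. Such a center is not a node. It has at most two positive coefficients, so it receives at most $2\le t-1$ contributions.

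If $b'=b^i$, the center is the node $\mathbf p(b)$. A node of a layer $s\le t$ receives at most $t-1$ contributions, since it is not joined to $b^s$. All centers considered so far therefore have height at most $(t-1)(1+2\eta)<t$.

A node of a layer $s>t+1$ has height at most $t(1+2\eta^{t+2})<t(1+\eta^{t+1})$. A node $b$ of layer $t+1$ has height
$$
t(1+\eta^{t+1})+\eta^{t+1}\sum_{i\le t}e^{-|\alpha_i-b_i|},
$$
which is uniquely largest at $b=[\boldsymbol\alpha]$. ∎

#### 6.2.2 Proof of Lemma 3

Let $E_t=\sum_{i\le t}e^{\jmath c_i^\circ}$. We prove by induction the stronger statement that, in addition, $E_t$ and $e^{\jmath c_{t+1}^\circ}$ are linearly independent over $\mathbb R$.

For $t=t_0$, we have $E_t\ne0$, and $S_t^\circ$ is a nondegenerate Gaussian vector in the plane. The statement follows. For $t>t_0$, direct substitution gives
$$
S_t^\circ=S_{t-1}^\circ+\Big(y_t-\frac1t\sum_{i<t}y_i\Big)\frac{t\,e^{\jmath c_t^\circ}-E_{t-1}}{t+1}.
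$$
The vector $S_{t-1}^\circ$ is a positive multiple of $e^{\jmath c_t^\circ}$, which is linearly independent of $E_{t-1}$. Hence $E_t\ne0$, and $S_t^\circ$ traverses a line missing the origin as $y_t$ varies. Its argument is therefore injective in $y_t$, and almost surely avoids the finitely many forbidden values. ∎

#### 6.2.3 Proof of Lemma 4

**Step 1: A kernel on a larger space.** Put $\delta=1/(5nT)$ and $\gamma=\sqrt{\pi/8}$. Apply the Stone–Weierstrass theorem to $W(a,\boldsymbol\xi)/a$, and average over $\pm\boldsymbol\xi$. This gives finitely many nonzero rationals $r_l$, integers $s_l\ge0$ and vectors $\mathbf v_l$ with
$$
\Big|a\sum_lr_l(\gamma a)^{s_l}\cos(\mathbf v_l^\top\boldsymbol\xi)-W(a,\boldsymbol\xi)\Big|<\delta\qquad\text{for }\tfrac1n\le|a|\le n,\ \boldsymbol\xi\in[-1,1]^d.
$$

Let $h(c)=2\sum_{q=1}^L(1-\frac q{L+1})\cos(qc)$, the Fejér kernel minus one. Its coefficients are positive, yet $h\to-1$ uniformly on $|c|\ge1/n$ as $L\to\infty$. Put $h_l=1$ if $r_l>0$, and $h_l=h$ otherwise. Define
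$$
P(\boldsymbol\xi,c,\mathbf u)=\sum_l|r_l|\,\big(\rho(\mathbf u)/\varepsilon\big)^{s_l}\cos(\mathbf v_l^\top\boldsymbol\xi)\,h_l(c).
$$
Fix $L$ large and $\lambda\in(0,1)$ small, independently of $\varepsilon$ and $K$, so that on the above range of $(a,\boldsymbol\xi)$,
$$
|aP(\boldsymbol\xi,c,\mathbf u)-W(a,\boldsymbol\xi)|\le2\delta\quad\text{whenever }|c|\ge\tfrac1n\text{ and }|\rho(\mathbf u)/\varepsilon-\gamma a|\le\lambda.\tag{6}
$$

Next fix a rational $\varepsilon>0$ with $C_0n^2T^2\varepsilon\le\lambda/2$, where $C_0$ is the absolute constant in (8) below. For a perfect square $K>t_0$, let
$$
\bar\kappa(\boldsymbol\xi,c,\mathbf u)=K\cos c+\varepsilon^2K\rho(\mathbf u)+\sqrt K\,P(\boldsymbol\xi,c,\mathbf u).
$$
Expanding products shows that $P$ and $\bar\kappa$ are sums of cosines with positive rational weights.

For now, treat $(\mathbf x,c,\mathbf u)$ as free variables in $\mathcal X\times\mathbb S\times\mathbb S^K$. With $Z\sim\mathcal{GP}(0,\bar\kappa)$, consider
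$$
H(\mathbf x,c,\mathbf u)=Z(\mathbf x,c,\mathbf u)+\sum_i\alpha_i\bar\kappa(\mathbf x-\mathbf x_i,c-c_i,\mathbf u-\mathbf u_i).
$$
We show that, with probability tending to one as $K\to\infty$, every point with $H\ge\max H-1$ satisfies (5). All estimates are uniform over data satisfying (4), and constants $C$ do not depend on $K$.

**Step 2: The phases.** Let $\zeta_0,\dots,\zeta_K$ be independent complex variables with independent standard normal real and imaginary parts. Let $G\sim\mathcal{GP}(0,P)$ be independent of them. We can realize $H$ as
$$
H=B(c,\mathbf u)+K^{1/4}G(\mathbf x,c,\mathbf u)+\sqrt K\sum_i\alpha_iP(\mathbf x-\mathbf x_i,c-c_i,\mathbf u-\mathbf u_i),\tag{7}
$$
where
$$
B=K\operatorname{Re}(\theta_0e^{-\jmath c})+\varepsilon\sum_{k=1}^K\operatorname{Re}(\theta_ke^{-\jmath u_k}),\qquad\theta_0=S+\frac{\zeta_0}{\sqrt K},\qquad\theta_k=\zeta_k+\varepsilon\sum_i\alpha_ie^{\jmath u_{ik}}.
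$$

We have $|P|\le P(\mathbf 0)\le C$ and $1-\rho(\mathbf u)^s\le s\|\mathbf u\|_\infty^2/2$. Hence the canonical metrics of $G$ and of its first derivatives in $\mathbf x$ are at most $C$ times the maximum-norm distance. Their covering numbers at radius $r$ are at most $(1+C/r)^{K+d+1}$. Dudley's entropy integral [16, Ch. 8] gives
$$
\mathbb E\sup|G|+\mathbb E\sup\|\nabla_{\mathbf x}G\|\le C\sqrt K.
$$
The last two terms of (7) are thus uniformly $O_P(K^{3/4})$.

Let $\mathcal V=\{(c,\mathbf u):B\ge\max B-K^{7/8}\}$. With probability tending to one, for every $\mathbf x$, the set $\mathcal V$ contains all points within $1$ of maximizing $H(\mathbf x,\cdot)$ and all maximizers of $B+K^{1/4}G(\mathbf x,\cdot)$. Moreover,
$$
\max B-B=K|\theta_0|\big(1-\cos(c-\arg\theta_0)\big)+\frac\varepsilon2\sum_k|\theta_k|\,\Big|e^{\jmath u_k}-\frac{\theta_k}{|\theta_k|}\Big|^2.
$$
Since $|S|\ge1/n$, it follows that $|c-\arg S|=o_P(1)$ uniformly on $\mathcal V$. Each $\theta_k$ has a bounded planar density, so $\mathbb E|\theta_k|^{-1}\le C$. By Cauchy–Schwarz, uniformly on $\mathcal V$,
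$$
\frac1K\sum_k\Big|e^{\jmath u_k}-\frac{\theta_k}{|\theta_k|}\Big|\le\Big(\frac{2K^{-1/8}}\varepsilon\cdot\frac1K\sum_k\frac1{|\theta_k|}\Big)^{1/2}=o_P(1).
$$

The map $z\mapsto\mathbb E[(\zeta_1+z)/|\zeta_1+z|]$ is a Gaussian convolution of a bounded function, so it has bounded second derivatives. It vanishes at $0$, where its derivative is $\frac12\mathbb E|\zeta_1|=\gamma$ times the identity. Therefore
$$
\mathbb E\,\frac1K\sum_k\operatorname{Re}\Big(\frac{\theta_k}{|\theta_k|}e^{-\jmath u_{ik}}\Big)=\gamma\varepsilon\sum_{i'}\alpha_{i'}\rho(\mathbf u_{i'}-\mathbf u_i)+O(\varepsilon^2n^2T^2),
$$
and this average has variance at most $1/K$. By (4), the terms with $i'\ne i$ also contribute $O(\varepsilon^2n^2T^2)$. Thus, uniformly on $\mathcal V$,
$$
|\rho(\mathbf u-\mathbf u_i)/\varepsilon-\gamma\alpha_i|\le C_0n^2T^2\varepsilon+o_P(1)\le\lambda/2+o_P(1).\tag{8}
$$

With probability tending to one, the last two conditions in (5) therefore hold throughout $\mathcal V$. In particular $|c-c_i|\ge1/n$ there. By (6), the last term of (7) is then within $2T\delta\sqrt K$ of $\sqrt K\,\Phi(\mathbf x)$ on $\mathcal X\times\mathcal V$.

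**Step 3: The location.** Let $V(\mathbf x)=\max_{c,\mathbf u}[B+K^{1/4}G(\mathbf x,c,\mathbf u)]$, and condition on the $\zeta_k$. Since $G$ is stationary, the mean $\bar V$ of $V(\mathbf x)$ does not depend on $\mathbf x$. Gaussian concentration for suprema [17, Ch. 5] gives
$$
\Pr\big(|V(\mathbf x)-\bar V|>s\big)\le2\exp\big(-s^2/(2\sqrt KP(\mathbf 0))\big).
$$
Take a union bound over a grid of spacing $1/K$ in $\mathcal X$, and use the bound on $\nabla_{\mathbf x}G$ between grid points. This yields
$$
\sup_{\mathbf x}|V(\mathbf x)-\bar V|=O_P\big(K^{1/4}\sqrt{\log K}\big)=o_P(\sqrt K).
$$

If $H(\mathbf x,c,\mathbf u)\ge\max H-1$ and $\mathbf x'$ maximizes $\Phi$, Step 2 gives
$$
V(\mathbf x)+\sqrt K\big(\Phi(\mathbf x)+2T\delta\big)\ge V(\mathbf x')+\sqrt K\big(\Phi(\mathbf x')-2T\delta\big)-1.
$$
Hence $\Phi(\mathbf x)\ge\max\Phi-4T\delta-o_P(1)$. This proves the assertion of Step 1. Fix $K$ so that its failure probability is at most $1/(3n)$.

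**Step 4: Returning to the cube.** Now that $K$ is fixed, the Lipschitz constant of $H$ is bounded in probability. Choose $\Delta>0$ so that, except with probability $1/(3n)$, $H$ varies by at most $1/2$ over distances up to $\Delta$.

Let $x^{(1)}$ be the first coordinate of $\mathbf x$. Put $c(\mathbf x)=\nu_0x^{(1)}$ and $u_k(\mathbf x)=\nu_kx^{(1)}$ modulo $2\pi$. If $\nu_0$ and all ratios $\nu_k/\nu_{k-1}$ are large enough, the graph of $(c,\mathbf u)$ is $\Delta$-dense in the product space. Indeed, one can match the phases in order, moving $x^{(1)}$ by at most $2\pi/\nu_k$ at step $k$.

By Assumption 1 and Kronecker's theorem, the set $\{\nu(x_1^{(1)},\dots,x_{t_0}^{(1)}):\nu\ge R\}$ is dense in $\mathbb S^{t_0}$ for every $R$. The frequencies can therefore also be chosen so that, at the initial points, $c_i$ and $u_{ik}$ are arbitrarily close to $c_i^\circ$ and $2\pi ik/K$. The latter phases have zero pairwise overlaps $\rho$, which proves (a).

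Finally, for rational $\tau>0$, define the RF kernel
$$
\kappa(\mathbf x,\mathbf x')=\tau^2+\tau^4\,\bar\kappa\big(\mathbf x-\mathbf x',\,c(\mathbf x)-c(\mathbf x'),\,\mathbf u(\mathbf x)-\mathbf u(\mathbf x')\big).
$$
A prior draw is $g=\tau\xi+\tau^2Z$, with $\xi\sim\mathcal N(0,1)$ and $Z$ restricted to the graph. Let $\bar{\mathbf k}_t$ and $\bar{\mathbf K}_t$ be formed from $\bar\kappa$. Up to a term constant in $\mathbf x$, (1) becomes
$$
\tau^{-2}\tilde f_t=Z+\bar{\mathbf k}_t^\top\big(\mathbf I+\mathbf 1\mathbf 1^\top+\tau^2\bar{\mathbf K}_t\big)^{-1}\big(\mathbf y_t+O_P(\tau)\big).
$$
As $\tau\to0$, this converges uniformly to $H$ on the graph. Choose $\tau$ so that the error exceeds $1/4$ with probability at most $1/(3n)$. Outside the three exceptional events, the query satisfies $H\ge\max H-1$, and (b) follows. ∎

### 6.3 Proof of Theorem 2

**Necessity.** By (1), $\mathrm{TS}(\kappa,\tau)$ is $\tau$-blurred. It remains to show that a limit $\mathcal A$ of blurred policies $\mathcal A_n$ is blurred.

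Let $\mathbf z$ collect all the perturbed copies. The law of $(\mathbf y_T,\mathbf z)$ does not depend on $n$. Along a subsequence, its joint law with the queries converges. For bounded continuous $\varphi$ and bounded measurable $\psi=\psi(\mathbf y_T,\mathbf z)$, every $\mathcal A_n$ satisfies
$$
\mathbb E\Big[\varphi(\mathbf x_1,\dots,\mathbf x_{t+1})\big(\psi-\mathbb E[\psi\mid\mathbf z^{(1)},\dots,\mathbf z^{(t)}]\big)\Big]=0.
$$
The identity passes to the limit, because the second factor can be approximated in $L^1$ by continuous functions under the fixed marginal.

In the limit, the law of $\mathbf x_{t+1}$ given the earlier queries and $(\mathbf y_T,\mathbf z)$ thus depends only on those queries and $\mathbf z^{(1)},\dots,\mathbf z^{(t)}$. Sampling these conditional laws in turn defines a blurred policy. It agrees with $\mathcal A$ for $f=0$, and hence for all $f$ by (2).

**Sufficiency.** By continuous approximation and rounding, it suffices to imitate a policy $\mathbf x_t=\mathbf p(b_t)$, where $b_1$ is uniform on a finite set and $b_{t+1}=(b_t,[\mathbf z^{(t)}])$.

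*The kernel.* Let $\boldsymbol\theta=(\boldsymbol\omega_0,\boldsymbol\omega_1,a_1,\dots,\boldsymbol\omega_T,a_T)$ have independent blocks
$$
\boldsymbol\omega_0\sim\mathcal N(\mathbf 0,\mathbf I_N/N),\qquad\boldsymbol\omega_t\sim\mathcal N(\mathbf 0,\mathbf I_2),\qquad a_t\sim\mathcal N\big(0,\Lambda^{2(T+1-t)}\big).
$$
Write $\boldsymbol\theta_{<t}$ for the blocks with index below $t$. For each $t$, we will choose distinct unit vectors $\mathbf r_0,\dots,\mathbf r_{J-1}$ in the space of $\boldsymbol\theta_{<t}$ and an odd integer $n$, all depending on $t$. Let $\mathbf q_1,\dots,\mathbf q_n$ be the vertices of a regular $n$-gon on the unit circle. The set $\mathcal L_t$ consists of the linear forms
$$
\ell(\boldsymbol\theta)=s\,a_t+n^{3/2}\mathbf q_k^\top\boldsymbol\omega_t+\tfrac12\mathbf r_{k\bmod J}^\top\boldsymbol\theta_{<t},\qquad s=\pm1,\quad1\le k\le n.\tag{9}
$$
Each $\ell\in\mathcal L_t$ will carry a label $b(\ell)$, which is a possible value of $b_t$.

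Choose distinct points $\mathbf p_\ell$ arbitrarily close to $\mathbf p(b(\ell))$. Choose $C^\infty$ bumps $\beta_\ell:\mathcal X\to[0,1]$ with disjoint supports, each equal to $1$ only at $\mathbf p_\ell$. The GP is
$$
g(\mathbf x)=\sum_\ell\beta_\ell(\mathbf x)\,\ell(\boldsymbol\theta).
$$
Its kernel is smooth and has rank at most $N+3T$. If the largest $\ell(\boldsymbol\theta)$ is positive and uniquely attained, $g$ is maximized at the corresponding $\mathbf p_\ell$.

*The limit $\Lambda\to\infty$.* Suppose that $\ell_i\in\mathcal L_i$ was queried in round $i$, for each $i<t$. Given the $\boldsymbol\omega$'s, the map from $(a_i)_{i<t}$ to $(\ell_i(\boldsymbol\theta))_{i<t}$ is triangular with diagonal entries $\pm1$. By dominated convergence, the posterior of $\boldsymbol\theta_{<t}$ converges in total variation to the following law: draw the $\boldsymbol\omega$'s from their prior, and solve
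$$
\ell_i(\boldsymbol\theta)=z_i^{(t-1)},\qquad i<t,\tag{10}
$$
where $\mathbf z^{(t-1)}=\mathbf y_{t-1}+\tau\mathbf e^{(t-1)}$. The remaining blocks keep their prior.

Consequently $|a_t|$ dominates all other coordinates. The maximum over $\mathcal L_t$ is $(1+o_P(1))|a_t|$. All other forms are at most $(\frac12+o_P(1))|a_t|$.

TS therefore converges to the following process. In round $t$, it draws $\boldsymbol\theta_{<t}$ by (10), along with a fresh $\boldsymbol\omega_t$ and a uniform sign $s$. It then selects the $k$ that maximizes the last two terms of (9). We choose the remaining parameters so that the labels in this process follow the target policy.

*The labels.* Fix $\eta>0$. Since $\|\boldsymbol\omega_0\|\to1$ in probability, choose $N\ge2$ so that in each round $t>1$,
$$
\big[\mathbf z^{(t-1)}/\|\boldsymbol\omega_0\|\big]=[\mathbf z^{(t-1)}]\tag{11}
$$
with probability at least $1-\eta$.

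Now construct $\mathcal L_1,\mathcal L_2,\dots$ in order. Let $\Psi_1(\boldsymbol\omega_0)$ assign the values of $b_1$ to equal angular sectors of the first two coordinates. For $t>1$, let $\hat\ell_i$ minimize $|\ell(\boldsymbol\theta)|$ over $\mathcal L_i$, and put
$$
\Psi_t(\boldsymbol\theta_{<t})=\Big(b(\hat\ell_{t-1}),\ \big[(\hat\ell_i(\boldsymbol\theta))_{i<t}/\|\boldsymbol\omega_0\|\big]\Big).
$$
No two forms in $\mathcal L_i$ agree up to sign, because $n$ is odd. Hence $\Psi_t$ is invariant under positive scaling and locally constant outside a closed null set, on which we define it arbitrarily. Label the form (9) by $\Psi_t(\mathbf r_{k\bmod J})$.

The law of $\boldsymbol\theta_{<t}$ is absolutely continuous and is determined by the earlier choices. Let $j^*$ be the almost surely unique maximizer of $\mathbf r_j^\top\boldsymbol\theta_{<t}$. Choose the $\mathbf r_j$ so dense in the sphere that $\Psi_t(\mathbf r_{j^*})=\Psi_t(\boldsymbol\theta_{<t})$ with probability at least $1-\eta$. Then choose $n$ so large that each of the following events has probability at least $1-\eta$.

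1. *The selected $k$ satisfies $k\bmod J=j^*$.* Within each residue class, the maximum of $n^{3/2}\mathbf q_k^\top\boldsymbol\omega_t$ is $\|\boldsymbol\omega_t\|\big(n^{3/2}-O(J^2n^{-1/2})\big)$. For large $n$, the last term of (9) therefore decides between the classes.

2. *In any given later round, $\hat\ell_t=\ell_t$.* Let $\ell_t$ have indices $(s,k)$, and let another form $\ell\in\mathcal L_t$ have indices $(s',k')$. In that round $\ell_t(\boldsymbol\theta)=z$ is a perturbed copy of $y_t$. Subtracting $ss'\ell_t$ from $\ell$ gives
$$
|\ell(\boldsymbol\theta)|\ge n^{3/2}\big|(ss'\mathbf q_{k'}-\mathbf q_k)^\top\boldsymbol\omega_t\big|-|z|-\|\boldsymbol\theta_{<t}\|.
$$
The laws of $z$ and $\boldsymbol\theta_{<t}$ do not depend on $n$ or on later choices, and $\boldsymbol\omega_t$ is fresh. The vectors $ss'\mathbf q_{k'}$ run through the other vertices of a regular $2n$-gon, whose reciprocal distances to $\mathbf q_k$ sum to $O(n\log n)$. For any fixed $C$, the probability that the first term is below $C$ for some $\ell$ is thus $O(Cn^{-1/2}\log n)$. Hence all other forms exceed $|z|$ in absolute value, with probability tending to one.

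On these events and (11), we have $b(\ell_1)=\Psi_1(\boldsymbol\omega_0)$ and $b(\ell_{t+1})=(b(\ell_t),[\mathbf z^{(t)}])$ for all $t<T$. The variable $\Psi_1(\boldsymbol\omega_0)$ from round one is uniform and independent of the data and their copies. The labels thus follow the target policy except with probability $(3T+T^2)\eta$. Taking $\Lambda$ large, the points $\mathbf p_\ell$ close to their targets, and $\eta$ small completes the proof. ∎

### 6.4 Proof of Proposition 1

Let $\psi(y)=\mathbb E[\min(\|\mathbf x_2-\mathbf x_1\|,1)\mid y_1=y]$. For a $\sigma$-blurred policy, $\psi$ is the convolution of a $[0,1]$-valued function with $\mathcal N(0,\sigma^2)$. It is therefore $1/\sigma$-Lipschitz.

For EGP-TS, $\psi$ is continuous. With $v=1+\sigma^2$, the posterior odds after one observation are
$$
\frac{w_1^2}{w_1^1}=\sqrt{\frac v{v+L}}\,\exp\Big(\frac{y^2L}{2v(v+L)}\Big).
$$
Fix $b>0$, and put $y_\pm=\sqrt{v\log L}\pm b$. As $L\to\infty$, the odds tend to $0$ at $y_-$ and to $\infty$ at $y_+$.

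Under model 1, (1) shows that $\tilde f_1/y_-$ converges uniformly to $\kappa^1(\cdot,\mathbf x_1)/v$, which peaks only at $\mathbf x_1$. Hence $\psi(y_-)\to0$.

Under model 2, (1) shows that $\tilde f_1$ equals a constant plus a fresh $\mathcal{GP}(0,\kappa^1)$ draw, up to a uniform error $O_P(L^{-1/2})$. A continuous GP on a compact set whose increments all have positive variance has an almost surely unique maximizer [18, Lemma 2.6]. Here that maximizer is not deterministic, since the increments are centered. Thus $\mathbf x_2$ converges in law to an independent copy of $\mathbf x_1$, and $\psi(y_+)\to c_0$ for some $c_0>0$ that does not depend on $b$.

The choice $b=\sigma c_0/4$ violates the Lipschitz bound for large $L$. Theorem 2 now gives the claim. ∎

### 6.5 Proof of Theorem 3

Part (i) follows from Theorem 1 and Lemma 1.

For (ii), evaluate each point requested by $\mathcal A$ twice. After the second evaluation, give $\mathcal A$ the average of the last two entries of the current $\mathbf z^{(t)}$, with $\tau=\sigma$. This average has fresh Gaussian noise of variance $(2\sigma^2+2\sigma^2)/4=\sigma^2$. The resulting $\sigma$-blurred policy simulates $\mathcal A$ exactly at half speed, so its regret is at most $2\mathcal R(\mathcal A,f)$ for every $f$. Apply Theorem 2 and Lemma 1.

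For (iii), rescale so that $\sigma=1$. Let $a\to\infty$, $\Delta=a^2$ and $H=\Delta e^{3a^2/2}$. As the first coordinate of $\mathbf x$ runs through $[0,1]$, let $(f_+,f_-)$ trace the polygonal path through
$$
(\Delta,-H),\quad(-H,-H),\quad(a,-a),\quad(-H,-H),\quad(-H,\Delta).
$$
Give $f_+$ and $f_-$ equal prior probability.

One policy starts at the point with values $(a,-a)$. If $y_1>0.9a$, it then queries a maximizer of $f_+$. If $y_1<-0.9a$, it queries a maximizer of $f_-$. Otherwise it repeats the first point. It picks the wrong maximizer with probability at most $e^{-1.8a^2}$ and repeats with probability $o(1)$. Its Bayesian regret is therefore $(1+o(1))\Delta$.

Now consider a $1$-blurred policy with Bayesian regret at most $2\Delta$, and put $A_\pm=\{f_\mp\le-H\}$. Then
$$
\Pr\nolimits_{f_\mp}(\mathbf x_t\in A_\pm)\le4e^{-3a^2/2},\qquad t=1,2.
$$
Since $\mathbf x_1$ is independent of $f$, it lies outside $A_+\cup A_-$ with probability $1-o(1)$. There $|f_+-f_-|\le2a$, and $z^{(1)}$ has noise variance $2$. Under $f_+$, the log-likelihood ratio of $z^{(1)}$ is then Gaussian with mean at most $a^2$ and variance at most $2a^2$. It exceeds $5a^2/4$ with probability $o(1)$. A change of measure gives
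$$
\Pr\nolimits_{f_+}(\mathbf x_2\in A_+)\le o(1)+4e^{5a^2/4-3a^2/2}=o(1).
$$
Outside $A_+$ we have $f_+\le a$, and the case of $f_-$ is symmetric. Each round therefore costs $(1-o(1))\Delta$. Every $\mathrm{TS}(\kappa,1)$ is $1$-blurred, so its Bayesian regret is at least $(2-o(1))\Delta$, uniformly in $\kappa$. ∎

### 6.6 Proof of Theorem 4

Generate $\mathbf h\in\mathbb R^N$ as follows. Choose two distinct *special* positions uniformly, and give them uniform values in $[3,4]$ and $[-4,-3]$, respectively. Let the other entries be independent and uniform on $[1,2]$. Draw $M=N^4$ independent copies $\mathbf h_m$, and put $\kappa^m=\mathbf h_m\mathbf h_m^\top$. Then $f=\xi\mathbf h_m$, with $m$ uniform and $\xi\sim\mathcal N(0,1)$.

**Single GPs.** Let $E$ be the event that $|\xi|\ge1$ and no special position is queried. On $E$, the regret is at least $T$.

First let $\mathbf h$ be freshly generated. Until it hits a special position, any policy behaves as it would on a vector with all entries uniform on $[1,2]$. That run is independent of the special positions, so
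$$
\Pr(E)\ge\Pr(|\xi|\ge1)\,(1-2T/N)>0.23.
$$

Parametrize TS by $(\mathbf L,\tau,\sigma)$, where $\kappa=\mathbf L\mathbf L^\top$. An *instance* consists of $\mathbf h$, $\xi$, and all standard normal variables that generate the noise and the samples (1). After any fixed query sequence, multiplying (1) by $\det(\mathbf K_t+\tau^2\mathbf I)>0$ turns each comparison of two sampled values into a polynomial inequality of degree $O(T)$. Thus $E$ is a Boolean combination of $O(TN^{T+2})$ polynomial inequalities.

A class defined by $k$ real parameters and a Boolean formula in $s$ polynomial inequalities of degree at most $q$ has VC dimension at most $2k\log_2(8eqs)$ [19]. Here this is $V=O(N^3\log N)$. For $M$ independent instances, the expected maximal deviation between empirical frequencies and probabilities is at most $C\sqrt{V/M}$ [16, Ch. 8]. Conditioning on the $\mathbf h_m$ and using Jensen's inequality gives
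$$
\mathbb E\sup_{\mathbf L,\tau,\sigma}\Big|\frac1M\sum_m\Pr(E\mid\mathbf h_m)-\Pr(E)\Big|\le C\sqrt{V/M}\to0.
$$
For large $N$, with positive probability, the dictionary therefore gives $E$ probability at least $1/5$ simultaneously for all $\kappa$, $\tau$ and $\sigma$. Almost surely, for each pair $x\ne x'$, the ratios $h_m(x)/h_m(x')$ are also distinct across $m$. Fix a dictionary with both properties.

**The ensemble.** Let $\sigma\to0$. Write $\mathbf g$ for the vector of values of $\mathbf h_m$ at the past queries. Up to a common factor, the marginal likelihood of model $m$ is
$$
(\sigma^2+\|\mathbf g\|^2)^{-1/2}\exp\Big(-\frac{\operatorname{dist}(\mathbf y_t,\mathbb R\mathbf g)^2}{2\sigma^2}-\frac{(\mathbf g^\top\mathbf y_t)^2}{2\|\mathbf g\|^2(\sigma^2+\|\mathbf g\|^2)}\Big).
$$
While only $x_1$ has been queried, the distance term is common to all models, and the posterior converges to the posterior given $f(x_1)$. After two distinct points have been queried, the distance term eliminates every wrong model. In both cases the sign of $\xi$ is determined within each model. By dominated convergence, the Bayesian regret of EGP-TS tends to that of its noise-free version.

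In that version, condition on $(x_1,f(x_1))$, and let $p$ be the posterior probability that $x_1$ is optimal. If $p=1$, there is no regret. Otherwise, the initial run of queries at $x_1$ has expected length at most $1/(1-p)$. Its length is conditionally independent of $f$, and it is suboptimal with probability $1-p$. One further query identifies $f$. The expected number of suboptimal rounds is therefore at most $2$.

Each such round costs at most $8|\xi|\le8|f(x_1)|$. The noise-free Bayesian regret is thus at most $16\,\mathbb E|f(x_1)|\le64\sqrt{2/\pi}<52$. Any sufficiently small $\sigma>0$ completes the proof. ∎
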